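\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\LLP}{\mathcal{M}_{\mathrm{LLP}}}
\newcommand{\ADV}{\operatorname{EAdv}}
\newcommand{\IADV}{\operatorname{IEAdv}}
\newcommand{\CADV}{\operatorname{CAdv}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{Bounding Label Inference Attacks via Fair Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Busa-Fekete et al.\ (2024) on how much the label proportion of a random bag of $k$ examples helps an attacker to guess individual labels. We generate each label either by tossing a fair coin or by copying the Bayes prediction. An attacker can save mistakes only to the extent that the coins in the bag are unbalanced, and one variance computation bounds this imbalance. The resulting bound is $\sqrt{\mu/k}$, where $\mu$ is the expected conditional variance of a label. It holds for every distribution and every bag size, implies the original bound, and has no logarithmic factors or hidden constants. The same construction gives the individual and high-probability versions of the theorem.
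\end{abstract}

\section{Introduction}

A common way to protect sensitive binary labels is to split a dataset into random bags and to publish, alongside the features, only the fraction of positive labels in each bag. This mechanism is not differentially private, so any protection it offers comes from the attacker's uncertainty about the other labels in the bag. That uncertainty varies between examples, since the public features predict some labels much better than others.

Busa-Fekete, Dick, Gentile, Mu\~noz Medina, Smith and Swanberg~\cite{BF}, building on Wu et al.~\cite{Wu}, measure the leakage by the \emph{expected attack advantage}: the accuracy that an optimal attacker gains from seeing the proportions. Their main theorem~\cite[Theorem 3.3]{BF}\footnote{Result numbers refer to the June 2024 arXiv version of \cite{BF}.} states that, for every data distribution $\cD$ and every bag size $k\ge2$,
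\begin{equation}\label{e:original}
\ADV(\LLP,\cD)=\widetilde O\left(\frac{\mu^{1/4}(p(1-p))^{1/4}}{\sqrt k}+\frac{\mu^{1/4}}{k}\right).
\end{equation}
Here $p=\PP(y=1)$, $\mu=\E[\operatorname{Var}(y\mid x)]$, and $\widetilde O$ suppresses logarithms of $k$. Their proof expresses the attacker's posterior through Poisson binomial probabilities. It estimates these using Bernstein's inequality, a discrete Fourier transform, trigonometric inequalities and a comparison with a Gaussian integral.

In this work we prove the theorem by counting the attacker's mistakes over the whole bag. The proof uses a symmetry, the variance of a sum of fair coins, and the Cauchy--Schwarz inequality.

\paragraph{Our contribution.}
(i) We give a self-contained, half-page proof that $\ADV(\LLP,\cD)\le\sqrt{\mu/k}$, which implies \eqref{e:original} (Theorem~\ref{t:main}, proved in Appendix~\ref{a:main}).
(ii) From the same construction we obtain the individual, conditional and tail bounds of \cite{BF}, without their restrictions on $k$.
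(iii) As by-products, we find the distributions on which the argument is tight, and we address a question of \cite{BF} on exponential decay under a gap assumption.
The proof of (i) uses nothing from (ii) or (iii).

\paragraph{Prior Work.}
Extracting a fair coin from a biased one is a classical device, familiar from local limit theorems, coding theory and the shuffle model of privacy. Section~\ref{s:prior} explains what we borrow from each, once the results have been stated.

\section{Preliminaries}\label{s:prelim}

We use the model of \cite{BF}. Let $\cD$ be a distribution on $\cX\times\{0,1\}$, and let $\eta(x)=\PP(y=1\mid x)$. The Bayes prediction $h(x)$ is $1$ if $\eta(x)\ge1/2$ and $0$ otherwise. Given $x$, it is wrong with probability $r(x)=\min\{\eta(x),1-\eta(x)\}$. Set
\[
p=\E[\eta(x)],\qquad \mu=\E[\eta(x)(1-\eta(x))],\qquad R=\E[r(x)],
\]
so that $R$ is the Bayes error. Since $\eta(1-\eta)=r(1-r)$ with $r\le1/2$, and $\E[\eta^2]\ge p^2$, we have
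\begin{equation}\label{e:compare}
\mu\le R\le2\mu\qquad\text{and}\qquad\mu\le p(1-p).
\end{equation}

A dataset consists of $m=nk$ independent draws $(x_i,y_i)$ from $\cD$. We write $\bx=(x_1,\dots,x_m)$ and $\mu_i=\eta(x_i)(1-\eta(x_i))$. The indices are split into $n$ bags of size $k$ by a public partition chosen independently of the data. The label aggregation mechanism $\LLP$ outputs the average label $\alpha$ of each bag. An \emph{informed} attacker guesses the labels as a function of $\bx$ and these averages, and an \emph{uninformed} attacker guesses them as a function of $\bx$ alone. Both may depend on $\cD$.

\begin{definition}[\cite{BF}]
The \emph{expected attack advantage} $\ADV(\LLP,\cD)$ is the best expected fraction of correct guesses among informed attackers, minus the best among uninformed attackers. The \emph{conditional advantage} $\CADV(\LLP,\cD,\bx)$ is the same difference with expectations conditioned on $\bx$. The \emph{individual advantage} $\IADV(\LLP,\cD,x_i)$ is the corresponding difference for the probability of guessing $y_i$ correctly, conditioned on $x_i$ only.
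\end{definition}

The conditional advantage is denoted $f_1(\bx)-f_2(\bx)$ in \cite{BF}.

Given $\bx$, an uninformed guess of $y_i$ is wrong with probability $\eta(x_i)$ or $1-\eta(x_i)$. The best such guess is therefore $h(x_i)$, with error $r(x_i)$.

It suffices to study one bag. Indeed, the bags are independent, so we may fix the contents of all the others, after which the guesses on a bag are a function of its own features and average. Conversely, a one-bag attacker can be run on every bag. Hence $\ADV$ and $\IADV$ can be computed with $m=k$, and $\CADV$ is the average of its values on the separate bags.

\section{Analyzing Label Inference with Fair Coins}\label{s:results}

This section states the bounds and explains the idea behind them. Complete proofs are in Appendix~\ref{a:proofs}.

\subsection{Bounding the Expected Attack Advantage}

Consider first a bag of $N$ fair coins, of which $H$ show $1$. Given $H$, all placements of the ones are equally likely, so the best attacker guesses the majority value everywhere. It makes $\min\{H,N-H\}$ mistakes, against an expected $N/2$ for an uninformed attacker. The saving is $|H-N/2|$, whose mean is at most $\sqrt N/2$. This is the case $p=1/2$ of the argument given in \cite[Theorem 3.2]{BF} for labels independent of features.

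Every distribution reduces to this case. A label with features $x$ is a fair coin with probability $2r(x)$, and equals $h(x)$ otherwise. All the mistakes of the Bayes prediction then fall on the coins, and a bag contains $2kR$ coins on average. This leads to the following bound.

\begin{theorem}\label{t:main}
For every distribution $\cD$ on $\cX\times\{0,1\}$ and every bag size $k\ge1$,
\[
\ADV(\LLP,\cD)\le\sqrt{\frac{R}{2k}}\le\sqrt{\frac{\mu}{k}}\le\frac{\mu^{1/4}(p(1-p))^{1/4}}{\sqrt k}.
\]
\end{theorem}

Thus \eqref{e:original} holds with constant $1$, without logarithms and without its second term. All three inequalities are equalities when $k=1$ and $\eta\equiv1/2$. Together with the trivial bound $\ADV\le R\le2\mu$, the theorem gives the correct worst-case order for all $\mu$ and $k$, as the next statement shows.

\begin{proposition}\label{p:tight}
If $\eta$ takes values in $\{0,1/2,1\}$, then for every $k\ge1$,
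\[
\ADV(\LLP,\cD)\ge\frac{2\mu}{\sqrt{1+12k\mu}}\ge\frac12\min\left\{\mu,\sqrt{\frac\mu k}\right\}.
\]
\end{proposition}

Such distributions have $\mu=\PP(\eta(x)=1/2)/4$, so they realize every $\mu\in[0,1/4]$.

\subsection{Individual, Tail and Gap-Dependent Bounds}

The construction is unaffected if some or all of the features are held fixed.

\begin{theorem}\label{t:variants}
For every distribution $\cD$ and every $k\ge1$, the following hold.
\begin{enumerate}
\item[(a)] If $\mu>0$, then
\[
\IADV(\LLP,\cD,x_i)\le\frac{r(x_i)}{\sqrt{2Rk}}\le\mu_i\sqrt{\frac{2}{\mu k}}.
\]
\item[(b)] For every $\bx$, we have $\CADV(\LLP,\cD,\bx)\le\sqrt{\widehat\mu/k}$, where $\widehat\mu=\frac1m\sum_{i=1}^m\mu_i$. Consequently,
\[
\PP_{\bx}\left(\CADV(\LLP,\cD,\bx)>\sqrt{2\mu/k}\right)\le e^{-m\mu}.
\]
\end{enumerate}
\end{theorem}

Part (a) implies \cite[Theorem 3.4]{BF}, because $\mu^{-1/2}\le(p(1-p))^{1/4}\mu^{-3/4}$ by \eqref{e:compare}. Part (b) implies \cite[Theorem A.9]{BF}, which has a threshold of the same order and failure probability $(k+1)e^{-\Omega(k\mu)}$.

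When labels are independent of features and $|p-1/2|\ge\beta$, the advantage is $e^{-\Omega(\beta^2k)}$ by \cite[Theorem 3.2]{BF}. Its authors ask whether this gap-dependent analysis extends to general distributions. A gap on $p$ is not enough: if $\eta(x)$ is uniform on $\{0,1/2\}$, then $p=1/4$, while Proposition~\ref{p:tight} gives an advantage of order $1/\sqrt k$. A gap on $\eta$ does give exponential decay.

\begin{theorem}\label{t:gap}
If $\beta\in[0,1/2]$ and $|\eta(x)-1/2|\ge\beta$ almost surely, then for every $k\ge1$,
\[
\ADV(\LLP,\cD)\le2R\,e^{-3\beta^2Rk}.
\]
\end{theorem}

The rate of exponential decay cannot depend on $\beta$ alone. Let $\eta(x)=1/4$ with probability $1/k$ and $\eta(x)=0$ otherwise, so that $\beta=1/4$. With probability $(1-1/k)^{k-1}\ge1/e$, a bag contains exactly one example with $\eta(x)=1/4$. The average then discloses its label, which saves $1/4$ of a mistake in expectation. The advantage is therefore at least $1/(4ek)$.

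\subsection{Connection to prior work on aggregation, Bernoulli decompositions, and shuffling}\label{s:prior}

The closest work is \cite{BF}, which has two approaches to general distributions. Both lead to the total variation distance between a Poisson binomial variable $Z$ and its shift $Z+1$. For \eqref{e:original}, this distance is estimated by Fourier analysis. For the tail bound, where the order $\sqrt{\mu/k}$ already appears, it is estimated by quoting theorems on translated Poisson approximation. One could shorten either approach by quoting the smoothness bound of Mattner and Roos~\cite{MR}, or by combining the unimodality of $Z$ with the bound of Baillon, Cominetti and Vaisman~\cite{BCV} on its largest atom. That would move the estimate into a citation and keep the posterior computation that precedes it. Our proof of Theorem~\ref{t:main} needs neither step. It estimates no point probability, even of a binomial, and bags with little randomness need no separate treatment.

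The representation of a label that we use is the \emph{Bernoulli part decomposition}, which goes back to Mineka~\cite{Mineka} and McDonald~\cite{McD}; see \cite[Section 4]{GK} for an account. The fact that revealing which labels are coins leaves the Bayes error unchanged is the idea behind the erasure decomposition lemma of coding theory~\cite{RU}. In privacy, Cheu et al.~\cite{Cheu} analyze shuffled randomized response by conditioning on the set of users who send a uniform bit. The privacy blanket~\cite{Balle} and clone~\cite{FMT} arguments develop this idea, and Desfontaines et al.~\cite{Des} apply shuffling bounds to noiseless counts under partial knowledge. These privacy analyses bound likelihood ratios for one target, and our proof of Theorem~\ref{t:gap} follows their pattern.

What we add is the use of the decomposition to count mistakes on the whole bag at once. The uninformed error then cancels exactly, and the general theorem follows from the easy fair-coin case.

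\section{Discussion and Conclusions}

Among distributions with a given Bayes error, label aggregation has the largest expected attack advantage when every label is either determined by its features or a fair coin (see Appendix~\ref{a:tight}). In that case the advantage is the expected imbalance of the coins divided by $k$, which explains the rate $\sqrt{\mu/k}$.

Our upper bounds also cover mechanisms that add independent noise to the proportions, since an attacker could add that noise itself. They rely on the labels being independent given the features, and they concern only the additive advantage. A bag whose labels all agree still discloses every one of them, which is the kind of event that the multiplicative measure of \cite{BF} is designed to detect.

{\small
\begin{thebibliography}{99}

\bibitem{BCV} J.-B. Baillon, R. Cominetti, and J. Vaisman. A sharp uniform bound for the distribution of sums of Bernoulli trials. arXiv:0806.2350, 2008.

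\bibitem{Balle} B. Balle, J. Bell, A. Gasc\'on, and K. Nissim. The privacy blanket of the shuffle model. In \emph{CRYPTO}, 2019.

\bibitem{BF} R. I. Busa-Fekete, T. Dick, C. Gentile, A. Mu\~noz Medina, A. Smith, and M. Swanberg. Auditing privacy mechanisms via label inference attacks. In \emph{NeurIPS}, 2024. arXiv:2406.02797.

\bibitem{Cheu} A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev. Distributed differential privacy via shuffling. In \emph{EUROCRYPT}, 2019. arXiv:1808.01394.

\bibitem{Des} D. Desfontaines, E. Mohammadi, E. Krahmer, and D. Basin. Differential privacy with partial knowledge. arXiv:1905.00650, 2019.

\bibitem{FMT} V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In \emph{FOCS}, 2021. arXiv:2012.12803.

\bibitem{GK} L. Gavalakis and I. Kontoyiannis. Entropy and the discrete central limit theorem. arXiv:2106.00514, 2021.

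\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem{MR} L. Mattner and B. Roos. A shorter proof of Kanter's Bessel function concentration bound. \emph{Probability Theory and Related Fields}, 139, 2007.

\bibitem{McD} D. R. McDonald. On local limit theorem for integer-valued random variables. \emph{Theory of Probability and Its Applications}, 24, 1979.

\bibitem{Mineka} J. Mineka. A criterion for tail events for sums of independent random variables. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 25, 1973.

\bibitem{RU} T. Richardson and R. Urbanke. \emph{Modern Coding Theory}. Cambridge University Press, 2008.

\bibitem{Wu} R. Wu, J. P. Zhou, K. Q. Weinberger, and C. Guo. Does label differential privacy prevent label inference attacks? In \emph{AISTATS}, 2023.

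\end{thebibliography}
}

\appendix

\section{Proofs for Section~\ref{s:results}}\label{a:proofs}

As explained in Section~\ref{s:prelim}, we work with a single bag $(x_1,y_1),\dots,(x_k,y_k)$, with average label $\alpha$.

\subsection{Proof of Theorem~\ref{t:main}}\label{a:main}

\begin{proof}
Given $\bx$, generate the labels as follows. Put each index $i$ into a set $F$ independently with probability $2r(x_i)\le1$. For $i\in F$, let $y_i$ be an independent fair coin. For $i\notin F$, let $y_i=h(x_i)$. Given $\bx$, the labels are independent and $y_i\ne h(x_i)$ with probability $r(x_i)$, so they have the correct law. Let
\[
N=|F|,\qquad H=\sum_{i\in F}y_i.
\]
Then $\E[N]=2kR$, and $H\sim\Bin(N,1/2)$ given $(\bx,F)$.

Fix an informed attacker and condition on $(\bx,F,H)$. This determines $k\alpha=H+\sum_{i\notin F}h(x_i)$, and hence all the guesses. The positions of the $H$ ones within $F$ are still uniformly random, so each guess in $F$ is wrong with probability $H/N$ or $(N-H)/N$. The conditional expected number of mistakes is therefore at least
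\[
\min\{H,N-H\}=N/2-|H-N/2|,
\]
which is also true when $N=0$.

Taking expectations, every informed attacker makes at least $kR-\E|H-N/2|$ mistakes on average, while the best uninformed attacker makes $kR$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:key}
k\cdot\ADV(\LLP,\cD)\le\E|H-N/2|\le\sqrt{\E[(H-N/2)^2]}=\sqrt{\E[N]/4}=\sqrt{kR/2}.
\end{equation}
Dividing by $k$ gives the first inequality of the theorem. The other two follow from \eqref{e:compare}.
\end{proof}

\subsection{Proof of Proposition~\ref{p:tight}}\label{a:tight}

\begin{proof}
Here $R=2\mu$, and $F=\{i:\eta(x_i)=1/2\}$ is determined by $\bx$. An informed attacker can therefore compute $H$, guess the majority value on $F$, and guess $h(x_i)$ elsewhere. It makes exactly $\min\{H,N-H\}$ mistakes, so the first inequality in \eqref{e:key} is an equality. That is, $\ADV(\LLP,\cD)=\E|W|/(2k)$, where $W=2H-N$.

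The variable $W$ is a sum of $k$ independent terms, each equal to $1$ with probability $R$, to $-1$ with probability $R$, and to $0$ otherwise. With $v=2kR=4k\mu$, we get $\E[W^2]=v$ and
\[
\E[W^4]=2kR+3k(k-1)(2R)^2\le v+3v^2.
\]
H\"older's inequality $\E[W^2]\le(\E|W|)^{2/3}(\E[W^4])^{1/3}$ now gives $\E|W|\ge v/\sqrt{1+3v}$, which is the first claim. The second follows from $1+12k\mu\le16\max\{1,k\mu\}$.
\end{proof}

The description of $W$ as a sum holds for every $\cD$, so the law of $W$ depends only on $k$ and $R$. By \eqref{e:key}, the distributions in Proposition~\ref{p:tight} thus maximize the expected attack advantage among all distributions with the same Bayes error.

\subsection{Proof of Theorem~\ref{t:variants}}

\begin{proof}
We keep the construction of Appendix~\ref{a:main}.

(a) Take $i=1$ and fix $x_1$. We may assume $r(x_1)>0$, since otherwise the uninformed attacker never errs. The event $1\in F$ has probability $2r(x_1)$. On this event, given $(\bx,F,H)$, any informed guess of $y_1$ is wrong with probability at least $1/2-|H/N-1/2|$. Subtracting from the uninformed error $r(x_1)$ and applying Cauchy--Schwarz,
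\[
\IADV(\LLP,\cD,x_1)\le2r(x_1)\,\E\bigl[\,|H/N-1/2|\bigm|1\in F\bigr]\le r(x_1)\sqrt{\E[1/N\mid1\in F]}.
\]
Given $1\in F$, we have $N-1\sim\Bin(k-1,2R)$. Since $1/N=\int_0^1t^{N-1}\,dt$,
\[
\E[1/N\mid1\in F]=\int_0^1(1-2R+2Rt)^{k-1}\,dt\le\frac1{2Rk}.
\]
This proves the first inequality. The second uses $r(x_1)\le2\mu_1$ and $R\ge\mu$.

(b) Run the proof of Theorem~\ref{t:main} conditionally on $\bx$. The only change is that $kR$ becomes $\sum_{i=1}^kr(x_i)$, both as the uninformed error and as the mean of $N/2$. Since $r(x_i)\le2\mu_i$, the conditional advantage on one bag is at most $\frac1k\bigl(\sum_{i=1}^k\mu_i\bigr)^{1/2}$. Averaging over the bags and using the concavity of the square root gives $\sqrt{\widehat\mu/k}$.

For the tail bound, the variables $4\mu_i$ are independent and lie in $[0,1]$, where $2^u\le1+u$. Hence $\E[2^{4m\widehat\mu}]\le(1+4\mu)^m\le e^{4m\mu}$. Markov's inequality gives $\PP(\widehat\mu>2\mu)\le(e/4)^{4m\mu}\le e^{-m\mu}$.
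\end{proof}

\subsection{Proof of Theorem~\ref{t:gap}}

\begin{proof}
Fix $x_1$ and write $r=r(x_1)\le1/2-\beta$. After exchanging the two label values if necessary, we have $\eta(x_1)=r$, so that $0$ is an optimal uninformed guess of $y_1$. Apply the construction of Appendix~\ref{a:main} to the indices $2,\dots,k$ only, obtaining a set $F'$ of coins. Let $L=|F'|+1$ and $T=y_1+\sum_{i\in F'}y_i$.

Condition on $(\bx,F')$. An informed guess of $y_1$ is then a function of $T$. With $B\sim\Bin(L,1/2)$, we have for $0\le t\le L$,
\begin{align*}
\PP(y_1=1,\,T=t)&=r\binom{L-1}{t-1}2^{1-L}=2r\,\frac tL\,\PP(B=t),\\
\PP(y_1=0,\,T=t)&=(1-r)\binom{L-1}{t}2^{1-L}=2(1-r)\Bigl(1-\frac tL\Bigr)\PP(B=t).
\end{align*}
Guessing $1$ instead of $0$ when $T=t$ changes the success probability by the difference of these two quantities, which is $2\bigl(t/L-(1-r)\bigr)\PP(B=t)$. The total gain is therefore at most
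\[
2\,\E\bigl[\max\{B/L-(1-r),\,0\}\bigr]\le2r\,\PP(B/L\ge1/2+\beta)\le2r\,e^{-2\beta^2L}.
\]
The last step is Hoeffding's inequality~\cite{Hoeffding}, which states that $\PP(B/L\ge1/2+\beta)\le e^{-2\beta^2L}$ for $B\sim\Bin(L,1/2)$ and $\beta\ge0$.

We now remove the conditioning. The variable $L\sim1+\Bin(k-1,2R)$ is independent of $x_1$ and stochastically dominates $\Bin(k,2R)$. Since $1-e^{-u}\ge3u/4$ for $u\in[0,1/2]$,
\[
\E\bigl[e^{-2\beta^2L}\bigr]\le\bigl(1-2R(1-e^{-2\beta^2})\bigr)^k\le e^{-3\beta^2Rk}.
\]
Averaging over $x_1$ bounds the gain on the first label by $2R\,e^{-3\beta^2Rk}$. The same bound applies to every position in the bag, and hence to their average.
\end{proof}

\end{document}
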